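\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{Th}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\title{Which fractional exponents lead to fast Hebbian/anti-Hebbian networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Similarity matching yields networks with local learning rules for principal subspace projection and whitening. Pehlevan, Sengupta and Chklovskii identified these tasks with the exponents $2/3$ and $1/2$ in a family of matrix objectives, and conjectured that a continuum of exponents recovers the principal subspace. Can the rest of the family be learned equally well? We show that the conjecture holds for every exponent below one, but that fast local learning does not extend with it. We consider the offline dynamics of linear single-layer networks with one variable per synapse and arbitrary smooth local rules driven by second moments. The task is to turn each top eigenvalue $\sigma$ of the input covariance into an output variance $h(\sigma)$. Suppose that $h$ is not affine and that the network has linearly stable solutions for inputs whose top eigenvalues coincide. Then a small change of input can keep its error above $\epsilon$ for a time $\Omega(\epsilon^{-1/2})$. This holds for $k\ge 11$ neurons with $n\ge 10^4k^2$ inputs, and for all $n>k\ge 6$ if the feedforward rule has the standard Hebbian form. Whenever $(\sigma^2h)'>0$, we construct a local network that matches the bound after small changes of input, whereas affine $h$ need only time $O(\log(1/\epsilon))$. In this setting, $1/2$ and $2/3$ are the only exponents learned in logarithmic time.
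\end{abstract}

\section{Introduction}

A synapse has access to its own strength and to the two neurons it joins. Any computation that a circuit acquires through such synapses must be assembled from this limited information. A theory of neural self-organization should therefore explain both which computations local rules can learn and what locality costs.

For dimensionality reduction, the first question has a long list of constructive answers. A Hebbian neuron extracts the top principal component \citep{oja82}, and anti-Hebbian lateral connections let several neurons share the principal subspace \citep{foldiak89,rubner89,kung90,leen91,hornik92}. More recently, such networks were derived from similarity matching objectives \citep{phc15}, with variants that soft-threshold the spectrum \citep{pc15} or select individual components \citep{minden18}. \citet{psc18} explained these derivations by a min-max problem that separates over synapses, and analyzed the linear stability of networks for Principal Subspace Projection (PSP) and Principal Subspace Whitening (PSW). For PSP, convergence from almost every initialization has since been established for equal learning rates \citep{lipshutz26} and, conditionally on two conjectures, for separated time scales \citep{centorrino25}.

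\citet{psc18} also found that PSP and PSW reduce to a single objective for the feedforward weights, with a matrix exponent of $2/3$ or $1/2$. They conjectured that the principal subspace remains optimal over a continuous range of exponents. This suggests a continuum of networks, including some that whiten their input only partially.

However, the analyses above concern particular learning rules, and do not tell us what other rules could achieve. Limits of local learning as a class have been discussed for supervised deep networks \citep{baldi16}. We know of no lower bound on learning time that applies to local subspace rules in general.

Here, we prove such a bound and show that its order is optimal. In Section \ref{S2}, we confirm the conjecture by an elementary argument and associate with each exponent a law relating output variances to input variances. In Section \ref{S3}, we give the main result. For sufficiently large single-layer linear networks with smooth local rules, and under a linear stability assumption, every law that is not affine costs time of order at least $\epsilon^{-1/2}$ to track to accuracy $\epsilon$. The rules need not come from an objective, and may differ from synapse to synapse. In Section \ref{S4}, we construct a local network that attains this order for every exponent below one, and show that a non-local rule needs only logarithmic time. All our dynamical results concern the offline, continuous-time setting near a trained state.

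\section{From fractional exponents to variance laws}\label{S2}

\subsection{Minimizers of the fractional objectives}

Let $1\le k<n$. The inputs $x\in\R^n$ have a positive definite covariance matrix $C$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_k>\sigma_{k+1}\ge\dots\ge\sigma_n$. We write $\Lambda=\diag(\sigma_1,\dots,\sigma_k)$, let $U$ be an $n\times k$ matrix of corresponding orthonormal eigenvectors, and let $\Pi=UU^\top$ be the projection onto the principal subspace. For $W\in\R^{k\times n}$, define
\begin{align}\label{Lp}
\cL_p(W)=\Tr\left(WW^\top\right)-\frac1p\Tr\left(\left(WCW^\top\right)^p\right).
\end{align}
For $p=0$, the second term is replaced by $-\log\det(WCW^\top)$. For $p\le0$, we set $\cL_p=+\infty$ on rank-deficient matrices.

Up to a constant factor, $\cL_{2/3}$ and $\cL_{1/2}$ are the PSP and PSW objectives of \citet[Section 5]{psc18}. The minimizers of $\cL_0$ were found by \citet{miao98}, and those of $\cL_{2/3}$ are given explicitly by \citet{centorrino25}.

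\begin{Th}\label{Tfrac}
For $p<1$, the minimizers of $\cL_p$ are exactly the matrices $Q\Lambda^{p/(2-2p)}U^\top$ with $Q$ orthogonal. For $p\ge1$, either $\cL_p$ is unbounded below or $W=0$ is a minimizer.
\end{Th}
\begin{proof} See Appendix \ref{Afrac}. \end{proof}

\subsection{Variance laws}

A linear network computes $y=Fx$, where the rows of $F\in\R^{k\times n}$ are the neural filters. In the trained PSP and PSW networks, the feedforward weights equal the input-output correlations, $W=FC$. Applied to a minimizer of $\cL_p$, this relation gives an output covariance $FCF^\top$ with eigenvalues $h_p(\sigma_1),\dots,h_p(\sigma_k)$, where
\begin{align}\label{hp}
h_p(\sigma)=\sigma^{(2p-1)/(1-p)}.
\end{align}
We take this input-output map as the task associated with the exponent $p$. Thus $h_{2/3}(\sigma)=\sigma$ and $h_{1/2}(\sigma)=1$. No other $h_p$ is affine.

More generally, a \emph{variance law} is a smooth positive function $h$ on an open interval $\mathcal I\subset(0,\infty)$. Its gain is $g(\sigma)=\sqrt{h(\sigma)/\sigma}$. We call $C$ \emph{admissible} if it is as above and $\sigma_1,\dots,\sigma_k\in\mathcal I$. The error of a filter matrix is
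\begin{align}\label{err}
\err=\Vert\cE\Vert_F,\qquad \cE=F^\top F-Ug(\Lambda)^2U^\top .
\end{align}
For PSP and PSW, this is the error used by \citet{psc18}. It vanishes exactly when $F=Qg(\Lambda)U^\top$ for an orthogonal $Q$, so the network is free to choose its output basis.

\section{Local rules are slow unless the variance law is affine}\label{S3}

\subsection{Local networks}

The network has feedforward weights $W$ and an invertible lateral matrix $M$, and its filters are $F=M^{-1}W$. We write $S=FCF^\top$ for the output covariance. Neuron $i$ may carry a finite, possibly empty, vector $\theta_i$ of internal variables, and $M_{ii}$ is a smooth function of $\theta_i$. A \emph{local network} is a system
\begin{align}\label{local}
\dot W_{ia}&=A_{ia}\left(W_{ia},\,(FC)_{ia},\,C_{aa},\,S_{ii},\,\theta_i\right),\nonumber\\
\dot M_{ij}&=B_{ij}\left(M_{ij},\,S_{ij},\,S_{ii},\,S_{jj},\,\theta_i,\,\theta_j\right),\qquad i\ne j,\\
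\dot\theta_i&=\Theta_i\left(\theta_i,\,S_{ii}\right).\nonumber
\end{align}
Here $A_{ia}$, $B_{ij}$ and $\Theta_i$ are arbitrary $C^\infty$ functions on open domains, except that we require the derivative of each $\Theta_i$ to be surjective. This excludes frozen or redundant internal variables. The weights $M_{ij}$ and $M_{ji}$ may be separate variables, or $M$ may be constrained to be symmetric. We denote the whole state by $z$.

Each synapse thus sees its own weight, all second moments of the pair of neurons it connects, and their internal variables. The class contains the averaged dynamics of the PSP and PSW networks, with or without autapses, and of the networks of \citet{foldiak89} and \citet{kung90}. We call the feedforward rule \emph{standard} if
\begin{align}\label{standard}
A_{ia}=\alpha_i(S_{ii},\theta_i)\,(FC)_{ia}-\rho_i(S_{ii},\theta_i)\,W_{ia},\qquad\rho_i>0 .
\end{align}

\subsection{Stable solutions and tracking time}

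As in \citet{psc18}, our notion of linear stability leaves room for neutral rotations of the output. A state $z_0$ is a \emph{stable solution} for $C_0$, of dimension $m$ with $0\le m\le k(k-1)/2$, if
\begin{enumerate}
\item $z_0$ lies on an $m$-dimensional $C^1$ manifold of fixed points with zero error, and
\item all but $m$ eigenvalues of the Jacobian at $z_0$, counted with multiplicity, have negative real part.
\end{enumerate}

Suppose that the network sits at a stable solution and the input changes slightly. Let $z(t)$ be the trajectory under the new input $C$, with $z(0)=z_0$. The \emph{tracking time} is the worst-case total time spent with error above $\epsilon$:
\begin{align}\label{T}
T_r(\epsilon)=\sup_{\Vert C-C_0\Vert_F\le r}\ \mathrm{Leb}\left\{t\ge0:\ \err(z(t),C)>\epsilon\right\}.
\end{align}
The supremum is over admissible $C$, and times after a trajectory has ceased to exist count as errors. A lower bound on $T_r(\epsilon)$ also bounds the time after which the error stays below $\epsilon$. Asymptotic statements refer to $\epsilon\to0$. Their constants may depend on the network and on $(z_0,C_0)$, so rescaling the learning rates does not affect them.

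\subsection{The lower bound}

We call an admissible input \emph{flat} if $\sigma_1=\dots=\sigma_k$, and denote the common value by $\lambda$. Flat inputs form a smooth manifold. They are the easiest case for the PSP and PSW networks, which are stable there for every ratio of learning rates.

\begin{Th}\label{Tlower}
Consider a local network such that either
\begin{enumerate}
\item[(a)] $k\ge11$ and $n\ge10^4k^2$, or
\item[(b)] $n>k\ge6$ and the feedforward rule is standard.
\end{enumerate}
Let $\cU$ be a nonempty, relatively open set of flat inputs on which $h'(\lambda)h''(\lambda)\ne0$. Suppose that the network has a stable solution for every input in $\cU$.

Then there are $C_0\in\cU$, a stable solution $z_0$ for $C_0$, a symmetric matrix $\Delta$ and constants $c,K>0$ such that, for all small $\delta>0$, the trajectory from $z_0$ under the input $C_0+\delta\Delta$ satisfies
\begin{align}\label{lower}
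\err\ge c\,\delta^2\qquad\text{for}\quad K\log(1/\delta)\le t\le c/\delta .
\end{align}
In particular, $T_r(\epsilon)=\Omega(\epsilon^{-1/2})$ for every $r>0$.
\end{Th}
\begin{proof} See Appendix \ref{Alower}. \end{proof}

If $h'h''$ vanishes identically, then $h'^2$ is constant and $h$ is affine. Hence every law that is not affine has a set $\cU$ as in the theorem. The gap $\sigma_k-\sigma_{k+1}$ stays bounded away from zero in \eqref{lower}, so the delay is not caused by a poorly separated subspace.

The following informal argument shows where the curvature of $h$ enters. If $W=FC$ at a solution, then $S=h(M)$. When all diagonal entries of $M$ equal $\lambda$, this gives
\begin{align*}
S_{ij}=h'(\lambda)M_{ij}+\frac{h''(\lambda)}2\sum_{l\ne i,j}M_{il}M_{lj}+\cdots .
\end{align*}
The second term involves a third neuron, which the synapse $(i,j)$ cannot see. This observation is not yet a proof, because a network could keep rotating its output basis. The lag of the weights behind such a rotation also produces terms that pass through third neurons, and these might supply the missing ones. We show that this cancellation would require the rotation rates to solve a system of quadratic equations, and that on six neurons the system has no real solution.

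\section{Hebbian/anti-Hebbian networks that attain the bound}\label{S4}

In this section, we assume that $H(\sigma)=\sigma^2h(\sigma)$ has a positive derivative on $\mathcal I$. This holds for every $h_p$ with $p<1$, since then $H(\sigma)=\sigma^{1/(1-p)}$. We write $f[x,y]=(f(x)-f(y))/(x-y)$ for a divided difference, with $f[x,x]=f'(x)$.

The direct generalization of the PSP and PSW networks is
\begin{align}\label{sym}
\dot W=FC-W,\qquad\dot M=\gamma\left(S-h(M)\right),\qquad M=M^\top,
\end{align}
where $h(M)$ is a matrix function and $\gamma>0$. This rule is local when $h$ is affine. For $h(\sigma)=\sigma$ and $h(\sigma)=1$, it is the dynamics of \citet{psc18}, with rescaled time and $\gamma=1/(2\tau)$ in their notation.

To obtain a local rule for general $h$, we order the neurons, as in \citet{rubner89} and \citet{kung90}. We take $\theta_i=M_{ii}$ and set
\begin{align}\label{hier}
\dot W&=FC-W, & \dot M_{ii}&=S_{ii}-h(M_{ii}),\nonumber\\
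\dot M_{ij}&=-M_{ij}, & \dot M_{ji}&=b(M_{ii},M_{jj})\,S_{ij}-a(M_{ii},M_{jj})\,M_{ji},\qquad i<j .
\end{align}
The coefficients are
\begin{align}\label{coef}
b(x,y)&=\gamma(x,y)\,y(x+y),\qquad a(x,y)=\gamma(x,y)\,y^2h[x,y]+1-\frac yx,\nonumber\\
\gamma(x,y)&=\left(1+\frac{(x-y)^2}{xy}\right)\left(\frac1{H[x,y]}+\frac1{xh(x)+yh(y)}\right).
\end{align}
This network tunes each neuron to one eigenvector, which is slow when two top eigenvalues are close. The coefficients are chosen so that each slow mode is a pure rotation of the output, and so causes no error to first order.

\begin{Th}\label{Tupper}
Let $1\le k<n$ and $H'>0$. For any admissible $C_0$, with eigenvalues $\sigma_i$, let $z_0$ be the state $M=\Lambda$, $W=\Lambda g(\Lambda)U^\top$. For all sufficiently small $r$, the following hold.
\begin{enumerate}
\item For the local network \eqref{hier}, $z_0$ is a stable solution and $T_r(\epsilon)=O(\epsilon^{-1/2})$.
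\item For the system \eqref{sym}, $z_0$ is a stable solution and $T_r(\epsilon)=O(\log(1/\epsilon))$, provided that
\begin{align}\label{gammacond}
\gamma\min\left\{H[\sigma_i,\sigma_j],\ \sigma_ih(\sigma_i)+\sigma_jh(\sigma_j)\right\}>(\sigma_i-\sigma_j)^2\qquad\text{for all }i<j\le k .
\end{align}
\end{enumerate}
\end{Th}
\begin{proof} See Appendix \ref{Aupper}. \end{proof}

Item 2 extends the stability calculation of \citet{psc18}, and \eqref{gammacond} reduces to their thresholds for PSP and PSW. It shows that the delay in Theorem \ref{Tlower} is a cost of locality: the same task takes logarithmic time if synapses may read $h(M)$. Applying Theorems \ref{Tlower} and \ref{Tupper} to \eqref{hp} answers the question in the title.

\begin{cor}
Let $p<1$, $k\ge11$ and $n\ge10^4k^2$. Consider the local networks that have a stable solution for the law $h_p$ at every flat input.
\begin{enumerate}
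\item If $p\in\{1/2,2/3\}$, one of them has, at every flat input, a stable solution with $T_r(\epsilon)=O(\log(1/\epsilon))$ for small $r$.
\item For every other $p$, each of them has a stable solution with $T_r(\epsilon)=\Omega(\epsilon^{-1/2})$. The network \eqref{hier} attains this order at the solutions of Theorem \ref{Tupper}, whose feedforward weights minimize $\cL_p$.
\end{enumerate}
\end{cor}

\section{Discussion}

As optimization problems, the fractional objectives with $p<1$ are much alike. As tasks for local learning, two of them stand apart. \citet{psc18} showed that similarity matching leads to local rules, and our result is a converse within the model \eqref{local}. A large, stable local network can track in logarithmic time only an affine variance law, and affine laws with $H'>0$ are handled by their dynamics with a shifted and rescaled lateral decay. The known examples include PSP, PSW and, above its threshold, the soft-thresholding network of \citet{pc15}.

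The lower bound has limits. It assumes linear stability at flat inputs. It does not cover interneurons, synapses with several state variables, global modulatory signals, or averaged rules that are not smooth. We have not tried to optimize the sizes in Theorem \ref{Tlower}, and in particular the constant $10^4$ comes from a crude dimension count. We do not know the optimal tracking time for $2\le k\le5$. The upper bounds hold near a trained state, and the global and online behavior of \eqref{hier} remains open.

\appendix

\section{Proof of Theorem \ref{Tfrac}}\label{Afrac}

For $p>1$, $\cL_p(tW)\to-\infty$ as $t\to\infty$ for any $W\ne0$. For $p=1$, $\cL_p$ is a quadratic form, so it is either unbounded below or minimized at $0$.

Let $p<1$. Then $\cL_p$ is lower semicontinuous and tends to infinity with $\Vert W\Vert$, so it has a minimizer $W$. Since $\cL_p(QW)=\cL_p(W)$ for orthogonal $Q$, we may assume that $WCW^\top=\diag(a_1,\dots,a_k)$.

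All $a_i$ are positive. For $p\le0$, this holds by definition. For $0<p<1$, a zero row could be replaced by $tw$, where $w\ne0$ is $C$-orthogonal to the other rows. This changes the objective by $t^2\Vert w\Vert^2-t^{2p}(wCw^\top)^p/p$, which is negative for small $t>0$.

Stationarity gives $W=(WCW^\top)^{p-1}WC$. Thus row $i$ is an eigenvector of $C$ with eigenvalue $s_i=a_i^{1-p}$, and its squared norm is $a_i/s_i=s_i^{p/(1-p)}$. The rows are $C$-orthogonal eigenvectors, hence orthogonal. Row $i$ contributes $(1-1/p)s_i^{p/(1-p)}$ to the objective, or $1-\log s_i$ if $p=0$. The derivative of this contribution is $-h_p(s_i)<0$, so the minimum is attained exactly when the $s_i$ are the top $k$ eigenvalues. \qed

\section{Center manifolds and the output frame}\label{Atools}

Below, $c$ and $K$ denote positive constants that may change from line to line. We write $[\Omega,N]=\Omega N-N\Omega$, $\Pi^\perp=I-\Pi$ and $E_{ij}=e_ie_j^\top+e_je_i^\top$.

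\subsubsection*{Center manifolds}

We use the center manifold theorem \citep{carr81}. Suppose that a $C^\infty$ vector field has a fixed point at which every nonzero eigenvalue of the Jacobian has negative real part. Then, for any finite order of smoothness, there is a locally invariant manifold $\cM$ of that smoothness through the point, tangent to the generalized kernel. Order ten is more than we need.

Choose any smooth functions whose differentials are coordinates on the generalized kernel, and complete them to local coordinates by functions $v$ with $\cM=\{v=0\}$. Invariance gives $\dot v=(J_s+o(1))v$ near the fixed point, where the eigenvalues of $J_s$ have negative real part. Hence
\begin{align}\label{attract}
|v(t)|\le Ke^{-ct}|v(0)|
\end{align}
while the trajectory stays in a small neighborhood. In particular, $\cM$ contains all nearby fixed points.

At a stable solution of dimension $m$, we apply this to the system for $(z,C)$ with $\dot C=0$. The coordinates on $\cM$ can then be taken to be $(u,C)$, with $u\in\R^m$, ranging over a product of open sets.

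\subsubsection*{The output frame}

Near a state with zero error, define the smooth functions
\begin{align}\label{frame}
P=(F\Pi F^\top)^{1/2},\qquad V=P^{-1}F\Pi,\qquad N=VCV^\top,\qquad\Omega=\dot VV^\top .
\end{align}
The rows of $V$ are an orthonormal basis of the principal subspace, and $\Omega$ is antisymmetric. We have
\begin{align}\label{frameid}
F=PV+F\Pi^\perp,\qquad VC=NV,\qquad\dot V=\Omega V,\qquad\dot N=[\Omega,N],
\end{align}
and $\cE=F^\top F-V^\top g(N)^2V$.

\section{Proof of Theorem \ref{Tlower}}\label{Alower}

\subsection{A smooth family of stable solutions}

\begin{lem}\label{family}
There are a center manifold $\cM$ with coordinates $(u,C)$, a ball $\cB\subset\R^m$ and a nonempty relatively open $\cU'\subset\cU$ such that every point of $Z=\cB\times\cU'\subset\cM$ is a stable solution of dimension $m$.
\end{lem}
\begin{proof}
For each $m$, consider the pairs $(z,C)$ with $C\in\cU$ and $z$ a stable solution of dimension $m$. Cover them by countably many of the charts in Appendix \ref{Atools}, centered at such pairs. Take the charts so small that all but $m$ eigenvalues of the Jacobian in $z$ keep a negative real part.

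For a pair in such a chart, its manifold of zero-error fixed points lies locally in the $m$-dimensional slice of $\cM$ at that $C$. It therefore contains a ball of values of $u$ with rational center and radius. For a given chart and ball, consider the inputs $C\in\cU$ for which the whole ball consists of zero-error fixed points. These sets are locally closed, there are countably many, and they cover $\cU$. By Baire's theorem, one has nonempty interior. (If $m=0$, the ball is a point.)
\end{proof}

We shrink $Z$ and $\cM$ when needed. Let $J$ be the Jacobian in $z$ at a point of $Z$. Its kernel is spanned by the $u$-directions, and the state space is the direct sum of its kernel and its range.

We extend $\lambda$ to $\cM$ as the mean of $\sigma_1,\dots,\sigma_k$. Let $\cO_j$ be the class of functions on $\cM$ whose derivatives of order less than $j$ vanish on $Z$. Since $\dot u\in\cO_1$, $\dot C=0$, and the $u$-directions are tangent to $Z$,
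\begin{align}\label{dot}
f\in\cO_j\quad\Longrightarrow\quad\dot f\in\cO_{j+1}.
\end{align}

\subsection{Reduction to a second-order statement}

We have $\cE\in\cO_1$. We claim that the theorem follows if $\cE\notin\cO_3$.

In that case, either a first derivative of $\cE$ in $C$ is nonzero somewhere on $Z$, or all of these vanish on $Z$ and a second derivative in $C$ is nonzero somewhere. Either way, there are $(u_0,C_0)\in Z$ and a direction $\Delta$ such that $\Vert\cE(u,C_0+\delta\Delta)\Vert\ge c\delta^2$ for all small $\delta$ and all $u$ in a fixed neighborhood of $u_0$.

Start at the state $z_0$ corresponding to $(u_0,C_0)$ and use the input $C_0+\delta\Delta$. Then $|v(0)|\le K\delta$ and $|\dot u|\le K(\delta+|v|)$. By \eqref{attract}, the trajectory stays in the chart, with $u$ in the above neighborhood, until time $c/\delta$. During this time, $\err\ge c\delta^2-K\delta e^{-ct}$, which proves \eqref{lower}. Taking $\delta$ to be a large multiple of $\sqrt\epsilon$ gives the bound on $T_r$.

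\emph{We therefore assume that $\cE\in\cO_3$ and derive a contradiction.} We write $\equiv$ for equality modulo $\cO_3$. From $V\cE V^\top=P^2-g(N)^2$ and $V\cE\Pi^\perp=PF\Pi^\perp$, we get $F\equiv g(N)V$. By \eqref{frameid}, \eqref{dot} and $W=MF$,
\begin{align}\label{basic}
FC\equiv NF,\qquad S\equiv h(N),\qquad\dot S\equiv[\Omega,h(N)],\qquad\dot W\equiv LF,
\end{align}
where $L=\dot M+M\Omega$. On $Z$, we have $N=\lambda I$ and $\Omega=L=0$.

We will test these relations on the following perturbations. Let $b=(u,C_0)\in Z$ have frame $V_0$, and let $Y$ be a small symmetric $k\times k$ matrix. The input $C_0+V_0^\top YV_0$ has the same principal subspace as $C_0$. At the point $(u,C_0+V_0^\top YV_0)$ of $\cM$, the matrix $VV_0^\top$ is thus orthogonal and equals $I+O(|Y|)$, so $N=\lambda(b)I+Y+O(|Y|^2)$. By the inverse function theorem, for each small symmetric $X$ there is such a point $\pi(b,X)$, depending smoothly on $(b,X)$, at which
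\begin{align}\label{test}
N=\lambda(b)I+X .
\end{align}
Since $h'\ne0$, it follows that $dS$ maps the tangent space $T_b\cM$ onto the symmetric matrices.

\subsection{Internal variables}

\begin{lem}\label{slave}
Suppose that a vector $\psi$ of state variables obeys $\dot\psi=\Psi(\psi,s)$, where $s$ is a list of entries of $S$, and that $\partial_\psi\Psi$ is invertible on $Z$. After shrinking $Z$, there are smooth functions $\psi^*$ and $\eta$ such that
\begin{align*}
\psi\equiv\psi^*(s)+\eta(\lambda)\dot s,\qquad\dot\psi\equiv D\psi^*(s)\,\dot s\in\cO_2 .
\end{align*}
\end{lem}
\begin{proof}
Let $\psi^*(s)$ be the local solution of $\Psi=0$. On $Z$, we have $S=h(\lambda)I$, so $\psi=\psi^*(s)$ and $\partial_\psi\Psi$ depend only on $\lambda$. As $\dot\lambda=0$, \eqref{dot} gives $\dot\psi\in\cO_2$. Solving $\dot\psi=\Psi(\psi,s)$ for $\psi$ gives $\psi-\psi^*(s)\equiv(\partial_\psi\Psi)^{-1}\dot\psi\in\cO_2$. By \eqref{dot} again, $\dot\psi\equiv D\psi^*(s)\dot s$. Substituting this back gives the first relation.
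\end{proof}

Differentiate $\Theta_i(\theta_i,h(\lambda))=0$ along $Z$ in a direction that changes $\lambda$. Since $h'\ne0$, the derivative of $\Theta_i$ in its last argument lies in the range of $\partial_\theta\Theta_i$. The full derivative is surjective, so $\partial_\theta\Theta_i$ is invertible. Lemma \ref{slave} therefore applies with $\psi=\theta_i$ and $s=S_{ii}$. In particular, $\dot M_{ii}\in\cO_2$. By \eqref{basic}, $\theta_i$ agrees modulo $\cO_3$ with a fixed smooth function of $(N,\Omega)$.

\subsection{Feedforward synapses}

We next show that any feedforward rule acts, to second order, like a linear one. Let $k_0=11$ in case (a) and $k_0=6$ in case (b). Let $\cX$ be the space of symmetric $k\times k$ matrices supported on the leading $k_0\times k_0$ block.

\begin{lem}\label{ff}
For each $b\in Z$, there are diagonal matrices $\alpha(X)$ and $\rho(X)$, smooth in $X\in\cX$ and with $\rho(0)$ invertible, such that at $\pi(b,X)$
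\begin{align}\label{ffeq}
\dot M+M\Omega=\alpha N-\rho M+O(|X|^3).
\end{align}
In case (b), the entries of $\rho(0)$ are positive.
\end{lem}
\begin{proof}
In case (b), \eqref{standard} and \eqref{basic} give $LF\equiv(\alpha N-\rho M)F$, and $F$ has full row rank. In case (a), we look for an input channel $a$ whose filter column $f_a=Fe_a$ can be varied while all $k\times k$ quantities stay fixed.

\emph{Step 1: most channels can be varied freely.} Let $\Gamma(b)$ list the Taylor coefficients of degree at most two, in $X\in\cX$, of $M$, $N$, $L$ and $\Omega$ at $\pi(b,X)$. As $\dim\cX=66$, this list has $4k^2\binom{68}2=9112k^2$ entries. Consider the linear map
\begin{align}\label{cols}
T_bZ\longrightarrow(\R^{k+1})^n,\qquad w\longmapsto\left(\partial_wf_a,\ \partial_wC_{aa}\right)_{a=1}^n .
\end{align}
On $Z$, $F$ determines $\Pi$, and $\Pi$ can be moved in $k(n-k)$ independent directions. With $\Pi$ fixed, $C$ can be changed by any symmetric matrix of the form $\Pi^\perp\Delta\Pi^\perp$. A diagonal matrix $D$ orthogonal to all these changes satisfies $\Pi^\perp D\Pi^\perp=0$, so its rank is at most $2k$. A linear space of diagonal matrices of rank at most $2k$ has dimension at most $2k$. Hence \eqref{cols} has rank at least $k(n-k)+n-2k$, and its image has codimension at most $k^2+2k$.

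The image of $\ker d\Gamma$ then has codimension at most $q=9113k^2+2k$. Such a subspace projects onto all coordinates outside some set of $q$ coordinates. So, for all but $q$ channels $a$, the map $w\mapsto(\partial_wf_a,\partial_wC_{aa})$ sends $\ker d\Gamma$ onto $\R^{k+1}$. Call these channels free.

\emph{Step 2: few synapses are inert.} Call the synapse $(i,a)$ inert if $\partial_1A_{ia}=\partial_2A_{ia}=0$ at $b$. Its row of $J$ is a combination of $dS_{ii}$ and the components of $d\theta_i$. Since $\partial_\theta\Theta_i$ is invertible, it is also a combination of $dS_{ii}$ and the rows of $J$ that belong to $\theta_i$. The row space of $J$ is thus contained in the span of the other rows and the $k$ forms $dS_{ii}$. As $J$ has corank $m$, at most $m+k$ synapses are inert. Because $q+m+k<10^4k^2\le n$, some free channel $a$ has no inert synapse.

\emph{Step 3: differentiation.} Let $M_i$, $N_i$ and $L_i$ denote rows. By \eqref{basic}, at $\pi(b,X)$,
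\begin{align*}
L_if_a=A_{ia}\left(M_if_a,\ N_if_a,\ C_{aa},\ S_{ii},\ \theta_i\right)+O(|X|^3).
\end{align*}
This equality of second-order Taylor polynomials holds for every base point, so we may differentiate it in $b$ along $w\in\ker d\Gamma$. The derivatives of $M$, $N$, $L$ and $\Omega$ are $O(|X|^3)$, and therefore so are those of $S_{ii}$ and $\theta_i$. This leaves
\begin{align*}
\left(L_i-\partial_1A_{ia}\,M_i-\partial_2A_{ia}\,N_i\right)\partial_wf_a-\partial_3A_{ia}\,\partial_wC_{aa}=O(|X|^3).
\end{align*}
Choose $k+1$ vectors $w$ for which the vectors $(\partial_wf_a,\partial_wC_{aa})$ form a basis at $X=0$, and hence for all small $X$. The row in parentheses must be $O(|X|^3)$. This is \eqref{ffeq}, with $\alpha_i=\partial_2A_{ia}$ and $\rho_i=-\partial_1A_{ia}$.

At $X=0$, it reads $\lambda\alpha_ie_i^\top=\rho_iM_i$. If $\rho_i(0)=0$, then $\alpha_i(0)=0$ and $(i,a)$ would be inert. So $\rho(0)$ is invertible.
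\end{proof}

Setting $X=0$ in \eqref{ffeq} shows that $M$ is diagonal at every point of $Z$, with
\begin{align}\label{Mdiag}
M_{ii}=\lambda d_i,\qquad d_i=\alpha_i(0)/\rho_i(0)\ne0 .
\end{align}

\subsection{Lateral synapses}

\begin{lem}\label{lat}
For $i\ne j$, we have $\partial_1B_{ij}\ne0$ on $Z$.
\end{lem}
\begin{proof}
Suppose that $\partial_1B_{ij}=0$ at $b$. Since $\partial_\theta\Theta_i$ and $\partial_\theta\Theta_j$ are invertible, we can write
\begin{align*}
dB_{ij}=w_1^\top d\Theta_i+w_2^\top d\Theta_j+c_1\,dS_{ij}+c_2\,dS_{ii}+c_3\,dS_{jj}
\end{align*}
at $b$, as forms in $(z,C)$. We have $M_{ij}\in\cO_1$, so $B_{ij}=\dot M_{ij}\in\cO_2$. Also $\Theta_i,\Theta_j\in\cO_2$. The differentials of these functions vanish on $T_b\cM$, while $dS$ maps $T_b\cM$ onto the symmetric matrices. Hence $c_1=c_2=c_3=0$.

It follows that the nonzero form $dM_{ij}-w_1^\top d\theta_i-w_2^\top d\theta_j$ vanishes on the range of $J$. It also vanishes on the kernel of $J$, because $M_{ij}$, $\theta_i$ and $\theta_j$ do not depend on $u$ on $Z$. These two subspaces span the state space, a contradiction.
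\end{proof}

We can now apply Lemma \ref{slave} with $\psi=(M_{ij},\theta_i,\theta_j)$ and $s=(S_{ij},S_{ii},S_{jj})$, since $\partial_\psi\Psi$ is block triangular with invertible diagonal blocks. Its first component gives functions $\phi_{ij}$ and $\eta_{ij}$ with
\begin{align}\label{lateq}
M_{ij}\equiv\phi_{ij}(s)+\eta_{ij}(\lambda)\cdot\dot s,\qquad\dot M_{ij}\equiv\nabla\phi_{ij}(s)\cdot\dot s\in\cO_2 .
\end{align}

\subsection{The equations for the rotation rates}

Fix $b\in Z$, write $\rho_i$ for $\rho_i(0)$, and evaluate $h$ and its derivatives at $\lambda=\lambda(b)$. Let $X\in\cX$ have zero diagonal. For $i\ne j$, \eqref{lateq} gives
\begin{align*}
M_{ij}=\mu_{ij}X_{ij}+O(|X|^2),\qquad\mu_{ij}=h'\,\partial_1\phi_{ij}(0,h,h).
\end{align*}
The first-order part of \eqref{ffeq} then gives
\begin{align}\label{omega}
\Omega_{ij}=\omega_{ij}X_{ij}+O(|X|^2),\qquad\text{where}\quad\frac{\mu_{ij}}{d_i}=1-\frac{\lambda\omega_{ij}}{\rho_i}.
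\end{align}
Since $\Omega$ is antisymmetric, $\omega_{ji}=-\omega_{ij}$ for $i,j\le k_0$.

For distinct $i,j,l\le k_0$, take $X=x_1E_{il}+x_2E_{jl}$. Up to terms of third order, \eqref{basic} gives
\begin{align*}
S_{ij}&=\tfrac12h''x_1x_2, & S_{ii}&=h+\tfrac12h''x_1^2, & S_{jj}&=h+\tfrac12h''x_2^2,\\
\dot S_{ij}&=h'(\omega_{il}+\omega_{jl})x_1x_2, & \dot S_{ii}&=2h'\omega_{il}x_1^2, & \dot S_{jj}&=2h'\omega_{jl}x_2^2 .
\end{align*}
Let $\langle f\rangle$ denote the coefficient of $x_1x_2$ in $f$, and put $\kappa=h''/(2h')\ne0$. By \eqref{Mdiag}, \eqref{lateq} and \eqref{omega},
\begin{align*}
\langle M_{ij}\rangle&=\kappa\mu_{ij}+\xi_{ij}(\omega_{il}+\omega_{jl}),\\
\langle\dot M_{ij}\rangle&=\mu_{ij}(\omega_{il}+\omega_{jl}),\\
\langle(M\Omega)_{ij}\rangle&=\lambda d_i\langle\Omega_{ij}\rangle-\mu_{il}\omega_{jl},
\end{align*}
where $\xi_{ij}$ is $h'$ times the first component of $\eta_{ij}$, and does not depend on $l$.

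As $N_{ij}=0$ and $M_{ij}=O(|X|^2)$, the $(i,j)$ entry of \eqref{ffeq} gives $\langle\dot M_{ij}\rangle+\langle(M\Omega)_{ij}\rangle+\rho_i\langle M_{ij}\rangle=0$. Divide by $d_i$ and use \eqref{omega}:
\begin{align}\label{half}
\lambda\langle\Omega_{ij}\rangle-\omega_{jl}+\frac\lambda{\rho_i}\omega_{il}\omega_{jl}+\kappa(\rho_i-\lambda\omega_{ij})+\frac{\mu_{ij}+\rho_i\xi_{ij}}{d_i}(\omega_{il}+\omega_{jl})=0 .
\end{align}
Add the same equation with $i$ and $j$ exchanged. The terms $\langle\Omega_{ij}\rangle$ and $\omega_{ij}$ cancel by antisymmetry. If $\rho_i$ and $\rho_j$ have the same sign, we can divide the sum by $\lambda(1/\rho_i+1/\rho_j)$ and obtain
\begin{align}\label{key}
\frac{\kappa\rho_i\rho_j}\lambda+\omega_{il}\omega_{jl}+\beta_{ij}(\omega_{il}+\omega_{jl})=0,
\end{align}
where $\beta_{ij}$ does not depend on $l$.

In both cases (a) and (b), six of the numbers $\rho_1,\dots,\rho_{k_0}$ have the same sign. On these six neurons, the constant terms in \eqref{key} all have the sign of $\kappa$. This contradicts Lemma \ref{six} below and completes the proof. \qed

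\section{An obstruction on six neurons}

\begin{lem}\label{six}
Let the real numbers $c_{ij}$, for $i\ne j$ in $\{1,\dots,6\}$, be all positive or all negative. There are no real numbers $\beta_{ij}$ and $\omega_{ij}=-\omega_{ji}$ such that
\begin{align}\label{sixeq}
c_{ij}+\omega_{il}\omega_{jl}+\beta_{ij}(\omega_{il}+\omega_{jl})=0\qquad\text{for all distinct }i,j,l .
\end{align}
\end{lem}
\begin{proof}
\emph{The case $c_{ij}>0$.} Orient each pair so that $i\to l$ implies $\omega_{il}\ge0$. By \eqref{sixeq}, a common out-neighbor of $i$ and $j$ forces $\beta_{ij}<0$, and a common in-neighbor forces $\beta_{ij}>0$. Hence no ordered pair of vertices is joined by two directed paths of length two, and there are at most $30$ such paths.

Suppose that a vertex has four out-neighbors. Six arcs join these four, so one of them receives two, giving two paths with the same endpoints. Four in-neighbors are excluded in the same way. Thus the in-degree and out-degree of each vertex are $2$ and $3$ in some order. Each vertex is then the middle of six paths, giving $36$ in all, a contradiction.

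\emph{The case $c_{ij}<0$.} Now \eqref{sixeq} reads $(\omega_{il}+\beta_{ij})(\omega_{jl}+\beta_{ij})=\beta_{ij}^2-c_{ij}>0$. So $\omega_{jl}=\varphi_{ij}(\omega_{il})$, where
\begin{align*}
\varphi_{ij}(x)=\frac{-\beta_{ij}x-c_{ij}}{x+\beta_{ij}}
\end{align*}
is a real M\"obius transformation with negative determinant. Call $l$ and $l'$ twins if $\omega_{il}=\omega_{il'}$ for some $i\notin\{l,l'\}$. Applying $\varphi_{ij}$ shows that the equality then holds for every such $i$.

Take any three indices $l,l',l''$, and let $i,j,q$ be the other three. The composition $\varphi_{qi}\circ\varphi_{jq}\circ\varphi_{ij}$ has negative determinant, so it is not the identity and has at most two fixed points. It fixes $\omega_{il}$, $\omega_{il'}$ and $\omega_{il''}$. Hence any three indices include a pair of twins.

Every graph on six vertices has a triangle or three pairwise non-adjacent vertices. So there are three mutual twins, say $1,2,3$. Then $\omega_{12}=\omega_{13}$, $\omega_{31}=\omega_{32}$ and $\omega_{23}=\omega_{21}$. By antisymmetry, $\omega_{12}=\omega_{13}=\omega_{23}=-\omega_{12}$, and all three vanish. Equation \eqref{sixeq} gives $c_{12}=0$, a contradiction.
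\end{proof}

\section{Proof of Theorem \ref{Tupper}}\label{Aupper}

\subsection{Preliminaries}

Both systems are equivariant under rotations of the input space, so we linearize in an eigenbasis, $C=\diag(\Lambda,\Lambda_\perp)$. For now, the entries of $\Lambda$ may be in any order. The state $M=\Lambda$, $F=(g(\Lambda),0)$ is a fixed point of both systems. Write $g_i=g(\sigma_i)$, $h_i=h(\sigma_i)$ and
\begin{align*}
\nu_{ij}=\frac{\sigma_j}{\sigma_i}-1,\qquad\chi_{ij}=\frac{(\sigma_i-\sigma_j)^2}{\sigma_i\sigma_j}.
\end{align*}
For $i,j\le k$, perturbations satisfy
\begin{align}\label{pert}
\delta F_{ij}=\frac{\delta W_{ij}-g_j\,\delta M_{ij}}{\sigma_i},\qquad\delta S_{ij}=\sigma_jg_j\,\delta F_{ij}+\sigma_ig_i\,\delta F_{ji}.
\end{align}
In both systems, $\delta W_{ia}$ with $a>k$ decouples, with eigenvalue $\sigma_a/\sigma_i-1<0$. The pair $(\delta W_{ii},\delta M_{ii})$ also decouples, with matrix
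\begin{align*}
\begin{pmatrix}0&-g_i\\2\gamma g_i&-\gamma H'(\sigma_i)/\sigma_i^2\end{pmatrix},
\end{align*}
where $\gamma=1$ for \eqref{hier}. Its trace is negative and its determinant is positive. The remaining variables split into one block for each pair $i<j$.

\subsection{Proof of item 1}

\subsubsection*{Linear stability}

In the block of a pair $i<j$, the variable $\delta M_{ij}$ decays at rate one. When it vanishes, $\delta\dot W_{ij}=\nu_{ij}\,\delta W_{ij}$. When both vanish, $(\delta W_{ji},\delta M_{ji})$ evolves with the matrix
\begin{align*}
\begin{pmatrix}\nu_{ji}&-\sigma_ig_i/\sigma_j\\ b\,\sigma_ig_i/\sigma_j&-b\,h_i/\sigma_j-a\end{pmatrix},
\end{align*}
where $a$, $b$ and $\gamma$ from \eqref{coef} are evaluated at $(\sigma_i,\sigma_j)$. Using $H[\sigma_i,\sigma_j]=(\sigma_i+\sigma_j)h_i+\sigma_j^2h[\sigma_i,\sigma_j]$, its trace and determinant are
\begin{align*}
\chi_{ij}-\gamma H[\sigma_i,\sigma_j]\le-1,\qquad\gamma(\sigma_ih_i+\sigma_jh_j)-\chi_{ij}\ge1 .
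\end{align*}
The only eigenvalues that can be nonnegative are therefore the $\nu_{ij}$ with $i<j$.

Let $\cT$ be the set of pairs $i<j\le k$ whose eigenvalues in $C_0$ are equal. At $z_0$, $\nu_{ij}$ is zero on $\cT$ and negative otherwise. Rotating $U$ within eigenspaces gives a $|\cT|$-dimensional manifold of zero-error fixed points. So $z_0$ is a stable solution.

We also need the eigenvector for $\nu_{ij}$. Its nonzero components are
\begin{align}\label{slowvec}
\delta W_{ij}=\sigma_ig_j,\qquad\delta W_{ji}=-\frac{\sigma_i^2g_i}{\sigma_j},\qquad\delta M_{ji}=\frac{\sigma_j^2-\sigma_i^2}{\sigma_j}.
\end{align}
Indeed, \eqref{pert} gives $\delta F_{ij}=g_j$, $\delta F_{ji}=-g_i$ and $\delta S_{ij}=h_j-h_i$. Then $\sigma_i\,\delta F_{ji}-\delta W_{ji}=\nu_{ij}\,\delta W_{ji}$. In $b\,\delta S_{ij}-a\,\delta M_{ji}$, the terms containing $\gamma$ cancel, leaving $\nu_{ij}\,\delta M_{ji}$. Note that $\delta F=(e_ie_j^\top-e_je_i^\top)F$ is an infinitesimal rotation of the output.

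\subsubsection*{Reduced variables}

For $C$ near $C_0$, let $U_\perp$ contain orthonormal eigenvectors for the remaining eigenvalues $\Lambda_\perp$, in decreasing order, and put $R=FU_\perp$. From $M\dot F=FC-(M+\dot M)F$ and \eqref{frameid},
\begin{align*}
\dot P+P\Omega&=M^{-1}\big(PN-(M+\dot M)P\big), & \dot N&=[\Omega,N],\\
\dot R&=M^{-1}\big(R\Lambda_\perp-(M+\dot M)R\big), & S&=PNP+R\Lambda_\perp R^\top .
\end{align*}
Since $P$ is positive definite, the first equation determines the symmetric $\dot P$ and the antisymmetric $\Omega$. With the rule for $\dot M$ and with $\dot\Lambda_\perp=0$, we obtain a closed smooth system for $\zeta=(N,\Lambda_\perp,P,R,M)$. In these variables,
\begin{align}\label{errbound}
\err\le K\left(\Vert P-g(N)\Vert+\Vert R\Vert\right).
\end{align}

The system has an $n$-dimensional family of fixed points $(\Lambda,\Lambda_\perp,g(\Lambda),0,\Lambda)$ with $\Lambda$ diagonal. Let $\zeta_0$, with $\Lambda=\Lambda_0$, be the one corresponding to $(z_0,C_0)$. The trajectories in \eqref{T} start within $Kr$ of $\zeta_0$.

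Near a fixed point where $\Lambda$ has distinct entries, diagonalizing $N$ is a smooth change of variables from $\zeta$ to $(z,\Lambda,\Lambda_\perp)$. The Jacobian of the reduced system there has the eigenvalues found above and $n$ additional zeros. The eigenvector \eqref{slowvec}, divided by $\sigma_j-\sigma_i$, becomes a vector $q_{ij}$ with
\begin{align}\label{qij}
\delta N=E_{ij},\quad\delta\Lambda_\perp=0,\quad\delta P=g[\sigma_i,\sigma_j]E_{ij},\quad\delta R=0,\quad\delta M=\frac{\sigma_i+\sigma_j}{\sigma_j}e_je_i^\top .
\end{align}
Along $q_{ij}$, the derivative of $P-g(N)$ vanishes. The rotation angle grows at rate $\nu_{ij}$, so
\begin{align}\label{qOmega}
\delta\Omega=\frac{\nu_{ij}}{\sigma_j-\sigma_i}\left(e_ie_j^\top-e_je_i^\top\right)=\frac1{\sigma_i}\left(e_ie_j^\top-e_je_i^\top\right).
\end{align}
By continuity, the description of the spectrum, the eigenvectors \eqref{qij} and the last expression in \eqref{qOmega} remain valid when entries of $\Lambda$ coincide.

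Take a center manifold at $\zeta_0$. It has dimension $n+|\cT|$, and as coordinates on it we use the diagonal of $N$, $\Lambda_\perp$ and $y=(N_{ij})_{(i,j)\in\cT}$. Its points with $y=0$ are the fixed points above. At each of them, the tangent space is invariant under the Jacobian, with eigenvalues close to zero. It is therefore spanned by the directions of the fixed-point family and the $q_{ij}$ with $(i,j)\in\cT$. Taylor's theorem, \eqref{qij} and \eqref{qOmega} now show that, near $\zeta_0$, each of
\begin{align}\label{quad}
P-g(N),\qquad R,\qquad N_{ij}\ \ \big(i<j,\ (i,j)\notin\cT\big),\qquad\Omega_{ij}-\frac{N_{ij}}{N_{ii}}\ \ (i<j)
\end{align}
is $O(|y|^2+|v|)$.

\subsubsection*{The trajectory stays near $\zeta_0$}

Let $\hat N$ be the block-diagonal part of $N$, with one block for each distinct entry of $\Lambda_0$. The eigenvalues of $N$ are the top eigenvalues of $C$, so they are within $r$ of those of $\Lambda_0$. By \eqref{quad} and Weyl's inequality, the eigenvalues of $\hat N$ are within $K(r+|y|^2+|v|)$ of those of $\Lambda_0$. In a small neighborhood of $\zeta_0$, the eigenvalues of each block can be close only to that block's entry of $\Lambda_0$. Hence
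\begin{align*}
|y|\le\Vert\hat N-\Lambda_0\Vert_F\le K\left(r+|y|^2+|v|\right).
\end{align*}
The term $|y|^2$ can be absorbed on the left, and $|v|\le Kre^{-ct}$ by \eqref{attract}. So $|\zeta-\zeta_0|\le Kr$ while the trajectory is in the neighborhood. For small $r$, it never leaves.

\subsubsection*{Time spent with large error}

By \eqref{quad}, the slow motion of $N$ resembles the isospectral flows that diagonalize a symmetric matrix \citep{deift83,brockett91}. We use the weighted trace that is monotone along those flows, $\Phi=\sum_i(k-i)N_{ii}$. By \eqref{quad},
\begin{align*}
\dot\Phi=2\sum_{i<j}(j-i)\,\Omega_{ij}N_{ij}\ge c|y|^2-K|v| .
\end{align*}
With suitable constants, $\tilde\Phi=\Phi-Ke^{-ct}$ therefore satisfies $d\tilde\Phi/dt\ge c|y|^2$ at all times.

After a time $K\log(1/\epsilon)$, both $|v|$ and $|\Phi-\tilde\Phi|$ are at most $\epsilon^2$. From then on, \eqref{errbound} and \eqref{quad} show that $\err>\epsilon$ implies $|y|\ge s_0$, where $s_0=c\sqrt\epsilon$.

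Fix $s\ge s_0$ and consider those later times at which $s\le|y|<2s$. The off-diagonal part of $N$ is then $O(s)$. By Weyl's inequality, the diagonal of $N$ is within $O(s)$ of a permutation of its eigenvalues, which are constant in time. So $\tilde\Phi$ lies in a fixed union of at most $k!$ intervals of length $O(s)$. It never decreases, and at these times it increases at rate at least $cs^2$. Their total duration is thus at most $K/s$. Summing over $s=2^js_0$, $j\ge0$, gives
\begin{align*}
T_r(\epsilon)\le K\log(1/\epsilon)+K\epsilon^{-1/2}.
\end{align*}

\subsection{Proof of item 2}

For \eqref{sym}, the block of $(\delta W_{ij},\delta W_{ji},\delta M_{ij})$ is
\begin{align*}
\begin{pmatrix}
\nu_{ij}&0&-\sigma_jg_j/\sigma_i\\
0&\nu_{ji}&-\sigma_ig_i/\sigma_j\\
\gamma\sigma_jg_j/\sigma_i&\gamma\sigma_ig_i/\sigma_j&-\gamma H[\sigma_i,\sigma_j]/(\sigma_i\sigma_j)
\end{pmatrix},
\end{align*}
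where we used $h_j/\sigma_i+h_i/\sigma_j+h[\sigma_i,\sigma_j]=H[\sigma_i,\sigma_j]/(\sigma_i\sigma_j)$. One eigenvalue is zero, because rotating the output maps fixed points to fixed points. The sum and the product of the other two are the trace and the sum of the principal $2\times2$ minors, namely
\begin{align*}
\chi_{ij}-\frac{\gamma H[\sigma_i,\sigma_j]}{\sigma_i\sigma_j}\qquad\text{and}\qquad\frac{\gamma(\sigma_ih_i+\sigma_jh_j)}{\sigma_i\sigma_j}-\chi_{ij}.
\end{align*}
By \eqref{gammacond}, the first is negative and the second is positive. Hence $z_0$ is a stable solution of dimension $k(k-1)/2$.

For every $C$ near $C_0$ and every orthonormal frame $V$ of its principal subspace, the state $M=VCV^\top$, $W=Mg(M)V$ is a fixed point with zero error. These pairs $(z,C)$ form a manifold of the same dimension as the center manifold, so the two coincide near $(z_0,C_0)$. Both the error and the speed of the state are therefore $O(|v|)$. By \eqref{attract}, for small $r$ the trajectory stays in the chart and $\err\le Kre^{-ct}$. This gives $T_r(\epsilon)=O(\log(1/\epsilon))$. \qed

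\end{document}
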